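# On the star forest polytope and the forest polytope: sharp bounds for every arboricity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=(V,E)$ be a simple graph, and let $SFP(G)$ be the convex hull of the incidence vectors of its star forests. For an integer $k\ge1$, put $c_k=\max_{0\le t\le1}t/(1+t^k)$. We prove that if a point $x$ of the forest polytope of $G$ has no coordinate larger than $1/k$, then $c_kx\in SFP(G)$. The constant is best possible for every $k$. Equivalently, the supremum of the fractional star arboricity over graphs of arboricity at most $k$ is exactly $k/c_k$, which equals $k^2(k-1)^{1/k-1}$ for $k\ge2$. The proof applies to every simple graph having an orientation with out-degrees at most $k$, and it yields a randomized polynomial time algorithm with an arbitrarily small loss. We also show that the descriptions of $SFP$ for trees and cycles, together with the forest inequalities, give a relaxation whose integrality gap is exactly $1/2$.

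**Mathematics Subject Classification.** 90C27, 90C57, 05C70.

**Keywords.** Polyhedral combinatorics, star forest, forest polytope, star arboricity, randomized rounding.

## 1. Introduction

All graphs in this paper are finite and simple. A *star forest* of $G=(V,E)$ is an edge set whose connected components are stars. Given weights $w\in\mathbb R_+^E$, the *Maximum Weight spanning Star Forest Problem* (MWSFP) asks for a heaviest star forest. Nguyen et al. [9] proved that this problem is APX-hard. They also obtained a $\frac12$-approximation by splitting a maximum spanning tree into two star forests. Better ratios for the unweighted and node-weighted versions appear in [7].

Let $SFP(G)$ and $FP(G)$ be the convex hulls of the incidence vectors of the star forests and of the forests of $G$. By a theorem of Edmonds (see [10]),
$$FP(G)=\{x\in\mathbb R^E_+:\ x(E(U))\le |U|-1\ \text{ for all }\emptyset\ne U\subseteq V\}.$$
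Aider, Aoudia, Baïou, Mahjoub and Nguyen [1] described $SFP(G)$ for trees and for cycles. They suggested approaching general graphs by combining the description for trees with the spanning tree polytope. This raises the question of how far a point of $FP(G)$ can be from $SFP(G)$. Splitting trees gives $\frac12FP(G)\subseteq SFP(G)$, but a point spread over many edges should lose less.

For points with equal coordinates, this is a covering question. The *arboricity* and the *star arboricity* of $G$ are the least numbers of forests and of star forests that cover $E$. The *fractional star arboricity* $sa_f(G)$ is the least total of nonnegative multipliers on star forests that covers every edge at least once.

A graph of arboricity $k$ has star arboricity at most $2k$, and Alon, McDiarmid and Reed [4] showed that this is attained for every $k$. In the fractional problem, an independent random choice of centers, as used in [3, 4], also gives a bound. Each edge can be selected with probability $t(1-t^k)/k$, where $1-t$ is the probability of being a center, so $sa_f\le(k+1)^{1+1/k}$. In the other direction, the regular graphs of Algor and Alon [3] give examples with $sa_f\ge k+\Omega(\log k)$. Related fractional and directed parameters are studied in [11] and [5]. To our knowledge, the extremal value of $sa_f$ was not known for any $k\ge3$.

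We settle the polyhedral question and the covering question for every integer $k$. Define
$$c_k=\max_{0\le t\le1}\frac{t}{1+t^k},\qquad\text{so that}\qquad c_1=\frac12,\qquad c_k=\frac{k-1}{k}\,(k-1)^{-1/k}\quad(k\ge2).$$
We prove that every graph satisfies
$$c_k\,\bigl(FP(G)\cap[0,1/k]^E\bigr)\subseteq SFP(G),$$
and that no larger constant works for all graphs. Thus the supremum of $sa_f$ over graphs of arboricity at most $k$ is $k/c_k=k+\ln k+1+o(1)$. Some rounded values follow.

| $k$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| $c_k$ | 0.5 | 0.529 | 0.570 | 0.606 | 0.637 | 0.722 |
| $\min\{2k,(k+1)^{1+1/k}\}$ | 4 | 6 | 7.477 | 8.586 | 9.682 | 13.981 |
| exact value $k/c_k$ | 4 | 5.670 | 7.019 | 8.247 | 9.415 | 13.841 |

The extremal graphs also measure the approach suggested in [1]. All valid inequalities supported on trees or cycles, added to $FP(G)$, leave the integrality gap at $1/2$. Allowing every support of treewidth two, which includes cacti, leaves it below $0.53$.

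The proof builds a random star forest. A node with no center to attach to can become a center at no cost, and we let other nodes use these free centers. This creates long chains of dependence, which may return to their origin along cycles. We control them with a partial orientation arranged in levels and a correlation inequality. Two other ingredients are borrowed. Thinning an event to a prescribed probability is a standard device in online rounding (see [2]), and our extremal graphs iterate a construction of the type used in [4].

Section 2 collects elementary facts. Section 3 constructs the random star forest. Section 4 proves sharpness and derives the polyhedral results.

We write $x(F)=\sum_{e\in F}x_e$ for $F\subseteq E$, and $E(U)$ for the set of edges with both ends in $U$. The all-ones vector is $\mathbf 1$, and $\mathrm{opt}(G,w)$ is the maximum weight of a star forest. A graph is *$k$-orientable* if it has an orientation with all out-degrees at most $k$. It is *$k$-degenerate* if such an orientation can be chosen acyclic. A $k$-degenerate graph has arboricity at most $k$, and a graph of arboricity at most $k$ is $k$-orientable.

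## 2. Basic properties of $SFP(G)$ and of the constants $c_k$

### 2.1. Basic properties of $SFP(G)$

Subsets of star forests are star forests, so $SFP(G)$ is down-closed in $\mathbb R^E_+$. This gives the following remark.

**Remark 2.1.** A vector $x\ge0$ belongs to $SFP(G)$ if and only if $w^Tx\le\mathrm{opt}(G,w)$ for all $w\ge0$. For $s>0$, we have $sa_f(G)\le s$ if and only if $\frac1s\mathbf 1\in SFP(G)$.

The next lemma is a form of the usual splitting argument. Since $c_1=c_2=\frac12$, it will handle $k\le2$.

**Lemma 2.2.** *If $G$ is $k$-orientable and $w\ge0$, a star forest of weight at least $w(E)/(2k)$ can be found in polynomial time.*

*Proof.* Order the edges by weight, breaking ties in a fixed way. Let each non-isolated node $v$ choose its largest incident edge $e_v$. The orientation shows that $\sum_vw_{e_v}\ge w(E)/k$.

The chosen edges form a forest, because the smallest edge of a cycle is chosen by neither end. Color this forest properly with two colors. The edges chosen by the nodes of one color are distinct and form a star forest. The weights of the two star forests add up to $\sum_vw_{e_v}$. ∎

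### 2.2. Numerical inequalities

For $k\ge3$, put
$$\theta=(k-1)^{-1/k},\qquad \beta=\theta^k=\frac1{k-1},\qquad r=1-\frac1k,\qquad q=\theta r=c_k,$$
$$r'=1-q\beta=1-\frac\theta k,\qquad \tau=\frac r{r'}.$$
Then
$$1-\beta\le r<r'<1,\qquad \beta\le\tfrac12\le q,\qquad\theta>\tfrac23. \tag{2.1}$$
The last inequality follows from $(3/2)^k>k-1$.

**Lemma 2.3.** *The following inequalities hold.*

1. $1-r\theta^i\ge ri/k$ for $0\le i\le k$.
2. $1-r\theta^i\ge\frac{r'}k\min\{i,\frac{i+k-1}2,k\}$ for $i\ge0$.
3. $1-\theta^i\ge r'i/(2k)$ for $0\le i\le2k$.
4. $\theta^i-\theta^k\le(1-i/k)\,r$ for $0\le i\le k$.

*Proof.* The function $g(i)=1-r\theta^i$ is increasing and concave, with $g(0)>0$, $g(k)=r$ and $g(k+1)=r'$. This proves (1).

The right side of (2) is linear on $[0,k-1]$ and on $[k-1,k+1]$, and equals $r'$ afterwards. So only $i=k-1$ remains to be checked. By (2.1),
$$g(k-1)-rr'=\frac{1+q-1/\theta}{k}\ge0 .$$

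Inequality (3) follows from concavity and $1-\beta^2\ge1-q\beta=r'$. Inequality (4) follows from convexity and $1-\beta\le r$. ∎

**Lemma 2.4.** *For every $s\ge0$,*
$$\tau^s\min\{1,\ 1-\beta+\beta(1-q)\theta^{-s}\}\le r'.$$

*Proof.* Define $s^*>0$ by $\theta^{s^*}=1-q$. The function
$$\varphi(s)=\tau^s\bigl(1-\beta+\beta(1-q)\theta^{-s}\bigr)$$
is convex, with $\varphi(0)=r'$ and $\varphi(s^*)=\tau^{s^*}$. It suffices to prove $\tau^{s^*}\le r'$. Indeed, convexity then covers $s\le s^*$, and $\tau^s\le\tau^{s^*}$ covers $s\ge s^*$.

Let $k\ge6$. The sequence $c_k$ is nondecreasing, so $q\ge c_6>0.637>1-1/e$. Hence $s^*\ln(1/\theta)\ge1$. Bernoulli's inequality gives $r^\theta\le1-\theta/k=r'$, and therefore
$$\tau\le (r')^{1/\theta-1}\le (r')^{\ln(1/\theta)}.$$
Raising this to the power $s^*$ gives the claim. The other three cases are checked directly.

| $k$ | $\tau$ | $s^*$ | $\tau^{s^*}$ | $r'$ |
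|---|---|---|---|---|
| 3 | $<0.907$ | $>3.25$ | $<0.729$ | $>0.735$ |
| 4 | $<0.926$ | $>3$ | $<0.795$ | $>0.810$ |
| 5 | $<0.943$ | $>3$ | $<0.839$ | $>0.848$ |

∎

## 3. Heavy star forests in $k$-orientable graphs

This section is devoted to the following theorem.

**Theorem 3.1.** *Let $k\ge1$ be an integer, let $G$ be a simple $k$-orientable graph, and let $w\ge0$. Then*
$$\mathrm{opt}(G,w)\ge\frac{c_k}{k}\,w(E).$$
*For every $\varepsilon>0$, a randomized algorithm finds a star forest of expected weight at least $(c_k/k-\varepsilon)\,w(E)$, in time polynomial in the input size, $k$ and $1/\varepsilon$.*

By Lemma 2.2 we may assume $k\ge3$. An orientation with out-degrees at most $k$ can be found by a flow computation.

We may also assume that all out-degrees equal $k$. To arrange this, add a disjoint copy of $K_{2k+1}$, oriented with all out-degrees equal to $k$. From each original node of out-degree $d<k$, add arcs to $k-d$ distinct new nodes. Give all new edges weight zero. Deleting them from a star forest leaves a star forest of the same weight.

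### 3.1. Partial orientations and levels

In a *partial orientation*, each edge is either an *arc* or a *shared edge*. The *load* $\ell(v,u)$ of the edge $vu$ on $v$ is $1$ if the edge is an arc from $v$ to $u$. It is $\frac12$ if the edge is shared, and $0$ otherwise. Thus $\ell(v,u)+\ell(u,v)=1$.

**Lemma 3.2.** *One can find in polynomial time a partial orientation and a function $h:V\to\mathbb Z$ such that:*

1. *every node has total load $k$;*
2. *$h(u)\ge h(v)+1$ for every arc from $v$ to $u$;*
3. *$|h(u)-h(v)|\le1$ for every shared edge $uv$.*

*Proof.* Start with the given orientation, which satisfies (1). Form an auxiliary digraph in which each arc has length $1$ and each shared edge is replaced by two opposite arcs of length $-1$.

Suppose this digraph has a directed cycle of positive length. Since $G$ is simple, a cycle with two nodes has length $-2$. So the positive cycle corresponds to a cycle of $G$. Make its arcs shared, and orient its previously shared edges against the direction of traversal. Each node of the cycle loses load $\frac12$ on one edge and gains $\frac12$ on the other, so (1) is preserved. The number of shared edges increases.

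After at most $|E|$ such steps, no positive cycle remains. Let $h(u)$ be the maximum length of a directed walk ending at $u$, the trivial walk being allowed. This function satisfies (2) and (3). Both the cycles and $h$ can be found by the Bellman–Ford algorithm. ∎

Fix such a partial orientation, and call $h(v)$ the *level* of $v$. Let $\Gamma(v)$ be the set of neighbors $u$ with $\ell(v,u)>0$. A node is *mixed* if it meets a shared edge, and *pure* otherwise. A pure node has $|\Gamma(v)|=k$. A mixed node has at most $k-1$ outgoing arcs, and $k+1\le|\Gamma(v)|\le2k$.

List $\Gamma(v)$ by nonincreasing weight of the edge to $v$. Let $\Gamma_i(v)$ consist of the first $i$ nodes, and put $\ell_i(v)=\sum_{u\in\Gamma_i(v)}\ell(v,u)$. Then
$$\ell_i(v)=i\ \text{ if $v$ is pure},\qquad \ell_i(v)\le\min\Bigl\{i,\frac{i+k-1}2,k\Bigr\}\ \text{ if $v$ is mixed}. \tag{3.1}$$

### 3.2. A random star forest

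We use the following mutually independent random variables.

- Every node has a *first coin*, which passes with probability $\theta$ and fails otherwise.
- Every mixed node also has a *second coin*, which passes with probability $\tau$.
- Every node $v$ has an integer $J_v\in\{0,\dots,|\Gamma(v)|\}$, whose distribution is chosen in Section 3.4.

Let $C_v$ be the event that all coins of $v$ pass. Put $r_v=r$ if $v$ is pure, and $r_v=r'$ if $v$ is mixed. In both cases,
$$\Pr(C_v)\,r_v=q. \tag{3.2}$$

We define a set $L$ of leaves, treating the levels from highest to lowest. A node $u\in\Gamma(v)$ is *available for $v$* in either of two cases:

- $h(u)>h(v)$ and $u\notin L$;
- $h(u)\le h(v)$ and the first coin of $u$ fails.

Let $A_{v,i}$ be the event that some node of $\Gamma_i(v)$ is available for $v$, with $A_{v,0}=\emptyset$. Let $H_v$ be the event that the first coin of some node of $\Gamma_k(v)$ fails. Define
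$$X_v=H_v\cup A_{v,J_v},\qquad v\in L\iff C_v\text{ and }X_v\text{ both occur}.$$

An available node is never in $L$. A node of $\Gamma(v)$ whose first coin fails is always available for $v$. In particular, every $v\in L$ has an available neighbor. Join $v$ to the first one in its list, and let $F$ be the resulting edge set. Each edge of $F$ has exactly one end in $L$, and that end has degree one. Thus $F$ is a star forest.

The levels limit the dependence between nodes.

**Remark 3.3.** For every integer $j$, the set $\{u\in L:h(u)>j\}$ is determined by the random variables of the nodes above level $j$ and the first coins of the mixed nodes of level $j$.

*Proof.* The decision at $u$ uses its own variables, decisions at higher levels, and first coins in $\Gamma(u)$. If $h(u)>j$, every node of $\Gamma(u)$ has level at least $j$. Equality is possible only across a shared edge. The claim follows by downward induction on $h(u)$. ∎

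### 3.3. A correlation inequality

The next lemma is the main step. The first coin of a mixed node can affect a higher node, and through it a node $f$ of the original level. The second coins compensate for this effect.

**Lemma 3.4.** *Let $f$ be a node with $\Pr(f\in L)\le q$. Let $B\subseteq V\setminus\{f\}$ consist of nodes of level at most $h(f)$, and let $B'$ be the set of mixed nodes of $B$ of level $h(f)$. Assume that $f$ is mixed or that $B'=\emptyset$. Let $Z$ be the event that all first coins in $B$ and all second coins in $B'$ pass. Then*
$$\Pr(f\in L,\ Z)\le q\,\theta^{|B|}.$$

*Proof.* By Remark 3.3, the first coins in $B\setminus B'$ do not affect any decision above level $h(f)$. They can affect $f$ only directly, through $H_f$ and through availability. Hence changing one of them from pass to fail cannot remove $f$ from $L$.

Fix all the other variables. If $f\in L$ when these coins all pass, then $f\in L$ whatever their outcomes. Therefore
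$$\Pr(f\in L,\ Z)\le\theta^{|B\setminus B'|}\,\Pr(f\in L,\ \text{all coins in }B'\text{ pass}). \tag{3.3}$$
This proves the lemma when $B'=\emptyset$.

Now let $s=|B'|\ge1$, so that $f$ is mixed. Let $Y$ be the event that all first coins in $B'$ pass, and write $\Pr'$ for probability conditioned on $C_f$. By (3.2), $\Pr'(X_f)\le r'$.

The events $H_f$ and $Y$ depend only on first coins of nodes other than $f$. Thus
$$\Pr{}'(H_f\setminus Y)=1-\beta-\theta^s+\theta^{|\Gamma_k(f)\cup B'|}\ge(1-\beta)(1-\theta^s).$$
Since $H_f\subseteq X_f$, it follows that
$$\Pr{}'(X_f\cap Y)\le r'-(1-\beta)(1-\theta^s)=\theta^s\bigl(1-\beta+\beta(1-q)\theta^{-s}\bigr).$$
We also have $\Pr'(X_f\cap Y)\le\theta^s$.

By Remark 3.3, the second coins in $B'$ are independent of the event $C_f\cap X_f\cap Y$. Lemma 2.4 now gives
$$\Pr(f\in L,\ \text{all coins in }B'\text{ pass})=\Pr(C_f)\,\tau^s\,\Pr{}'(X_f\cap Y)\le\Pr(C_f)\,r'\theta^s=q\theta^s .$$
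Substituting this in (3.3) completes the proof. ∎

**Lemma 3.5.** *Let $v\in V$, and suppose that $\Pr(f\in L)\le q$ whenever $h(f)>h(v)$. Then, for $1\le i\le|\Gamma(v)|$,*
$$\Pr(A_{v,i}\mid C_v)\ge\frac{r_v\,\ell_i(v)}k .$$

*Proof.* We distinguish two cases.

*Case 1. Some node of $\Gamma_i(v)$ has level greater than $h(v)$.* Among the nodes of maximum level in $\Gamma_i(v)$, choose $f$, taking a mixed node if there is one. Put
$$B=(\Gamma_i(v)\setminus\{f\})\cup\{v\}.$$
Then $|B|=i$, and the hypotheses of Lemma 3.4 hold.

Suppose that $A_{v,i}$ fails and that the first coin of $v$ passes. Then all first coins in $B$ pass. Moreover, every node of $\Gamma_i(v)$ of level $h(f)$ lies in $L$, so all its coins pass. Hence $f\in L$ and $Z$ occurs. By Lemma 3.4, this has probability at most $q\theta^i$.

The event $A_{v,i}$ does not depend on a second coin of $v$. Consequently,
$$\Pr(A_{v,i}\mid C_v)\ge1-q\theta^{i-1}=1-r\theta^i .$$
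The result follows from (3.1) and parts (1) and (2) of Lemma 2.3.

*Case 2. No node of $\Gamma_i(v)$ has level greater than $h(v)$.* All edges from $v$ to $\Gamma_i(v)$ are then shared. So $v$ is mixed, $\ell_i(v)=i/2$, and $\Pr(A_{v,i}\mid C_v)=1-\theta^i$. Apply Lemma 2.3(3). ∎

### 3.4. Proof of Theorem 3.1

*Choice of the distributions.* We proceed from the highest level downwards, maintaining $\Pr(v\in L)=q$. Consider a node $v$, let $d=|\Gamma(v)|$, and put
$$p_j=\Pr(H_v\cup A_{v,j}\mid C_v)\qquad(0\le j\le d).$$
These numbers depend only on distributions already chosen at higher levels.

We have $p_0=1-\beta\le r_v$. Since $\ell_d(v)=k$, Lemma 3.5 gives $p_d\ge r_v$. So there is an index $j<d$ with $p_j\le r_v\le p_{j+1}$. Choose a distribution of $J_v$ on $\{j,j+1\}$ for which
$$\Pr(X_v\mid C_v)=r_v. \tag{3.4}$$
By (3.2), $\Pr(v\in L)=q$, as required.

*Probability of using a heavy edge.* We claim that
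$$\Pr(v\in L,\ A_{v,i})\ge\frac qk\,\ell_i(v)\qquad(1\le i\le d). \tag{3.5}$$

If $i\le j$, then $A_{v,i}\subseteq X_v$. So (3.5) follows from Lemma 3.5 and (3.2).

If $i\ge j+1$, then $X_v\setminus A_{v,i}\subseteq H_v\setminus A_{v,i}$. On the latter event, all first coins in $\Gamma_i(v)$ pass and some first coin in $\Gamma_k(v)$ fails. This is impossible for $i\ge k$. For $i<k$ it has conditional probability at most $\theta^i-\theta^k$, which is at most $(1-i/k)r_v$ by Lemma 2.3(4). By (3.4),
$$\Pr(X_v\cap A_{v,i}\mid C_v)\ge\frac{r_v\min\{i,k\}}k\ge\frac{r_v\,\ell_i(v)}k .$$
This proves (3.5).

*Expected weight.* Let $w_1\ge\dots\ge w_d$ be the weights of the edges from $v$ to $\Gamma(v)$, and put $w_{d+1}=0$. The expected weight that $v$ contributes to $F$ as a member of $L$ is
$$\sum_{i=1}^d(w_i-w_{i+1})\Pr(v\in L,\ A_{v,i})\ \ge\ \frac qk\sum_{i=1}^d(w_i-w_{i+1})\,\ell_i(v)\ =\ \frac qk\sum_{u\in\Gamma(v)}\ell(v,u)\,w_{uv}.$$
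The two loads of each edge add up to one. Summing over $v$ gives $\mathbb E\,w(F)\ge\frac qk\,w(E)$, which proves the first assertion.

*The algorithm.* Assume $\varepsilon<1$, and put $\eta=\varepsilon/6$. At each node $v$, estimate $p_1,\dots,p_d$ within $\eta$ by simulating the higher levels with fresh randomness, conditioned on $C_v$. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $1-\eta$.

The value $p_0=1-\beta$ is known. If $p_0\ge r_v-\eta$, take $J_v=0$. Otherwise, choose $J_v$ on two consecutive integers so that the estimated value of $\Pr(X_v\mid C_v)$ is $r_v-\eta$. This is possible whenever the estimates are accurate, because the estimate of $p_d$ is then at least $r_v-\eta$. If it is not possible, take $J_v=0$.

With accurate estimates, we obtain inductively
$$r_v-2\eta\le\Pr(X_v\mid C_v)\le r_v .$$
Lemmas 3.4 and 3.5 need only the upper bound, so they still apply. Inequality (3.5) loses at most $2\eta$, and so the expected weight loses at most $4\eta\,w(E)$. The possibility of inaccurate estimates costs at most $\eta\,w(E)$. Computing all probabilities to polynomially many bits costs at most a further $\eta\,w(E)$. ∎

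## 4. Sharpness and polyhedral results

### 4.1. The extremal graphs

**Theorem 4.1.** *For every integer $k\ge1$ and every $\varepsilon>0$, there is a bipartite $k$-degenerate graph $G$ with positive weights $w$ such that*
$$\mathrm{opt}(G,w)\le\Bigl(\frac{c_k}k+\varepsilon\Bigr)w(E).$$

*Proof.* Fix integers $N>k$ and $D\ge1$. The graph has layers $V_0,\dots,V_D$, each partitioned into *groups*. The layer $V_0$ is a single group of $k$ nodes. For every $k$-subset $K$ of a group of $V_{i-1}$, put a new group of $N$ nodes in $V_i$, and join each of its nodes to all of $K$. We call $K$ the *base* of this group.

The graph is bipartite and $k$-degenerate, and $|V_{i-1}|/|V_i|\le k/N$. Give weight $1/|V_i|$ to every edge between $V_{i-1}$ and $V_i$. Then $w(E)=kD$.

Let $F$ be a star forest, with a center chosen in each star. Each edge of $F$ has its own leaf. The edges between $V_{i-1}$ and $V_i$ whose leaf is in $V_{i-1}$ therefore have total weight at most $k/N$.

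Call a node of $V_i$ *attached* if it is a leaf whose center is in $V_{i-1}$. For a group $Q$, let $t(Q)$ be the fraction of its nodes that are attached. Write $\mathrm{av}_i$ for the average over the groups of $V_i$. Then
$$w(F)\le\sum_{i=1}^D\mathrm{av}_i\,t(Q)+\frac{Dk}N. \tag{4.1}$$

Call a group *blocked* if every node of its base is attached. Such a base contains no center, so a blocked group has $t(Q)=0$. Every other group satisfies $t(Q)\le c_k(1+t(Q)^k)$, by the definition of $c_k$. If $b_i$ is the fraction of blocked groups in $V_i$, we get
$$\mathrm{av}_i\,t(Q)\le c_k\bigl(1-b_i+\mathrm{av}_i\,t(Q)^k\bigr).$$

For $i<D$, the number $b_{i+1}$ is the probability that a random $k$-subset of a random group of $V_i$ consists of attached nodes. Define $b_{D+1}$ in the same way. A sample of $k$ nodes drawn from a group with replacement has a repetition with probability at most $k^2/N$. Hence
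$$\mathrm{av}_i\,t(Q)^k\le b_{i+1}+k^2/N.$$
The terms $b_i$ now telescope in (4.1), and
$$w(F)\le c_k(D+1)+\frac{D(k^2+k)}N .$$
Divide by $w(E)=kD$, and take $D$ and $N$ large. ∎

### 4.2. Comparison of $SFP(G)$ with the forest polytope

**Theorem 4.2.** *Let $k\ge1$ be an integer.*

1. *For every simple graph $G$ and every $x\in FP(G)$ with $x\le\frac1k\mathbf 1$, we have $c_kx\in SFP(G)$.*
2. *The constant $c_k$ cannot be increased, even for bipartite $k$-degenerate graphs.*
3. *The supremum of $sa_f(G)$ equals $k/c_k$ on each of three classes of simple graphs: the $k$-degenerate graphs, the graphs of arboricity at most $k$, and the $k$-orientable graphs.*

*Proof.* Let $\mathrm{rk}$ be the rank function of the graphic matroid of $G$. By the matroid union theorem (see [10]), the unions of $k$ forests form a matroid with rank function
$$\mathrm{rk}_k(S)=\min_{T\subseteq S}\bigl(|S\setminus T|+k\,\mathrm{rk}(T)\bigr).$$
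The assumptions in (1) give $k\,x(S)\le\mathrm{rk}_k(S)$ for all $S\subseteq E$. By Edmonds' theorem, these inequalities and nonnegativity describe the independence polytope of this matroid [10]. So $kx$ is a convex combination of incidence vectors $\chi^S$ of edge sets of arboricity at most $k$.

For each such $S$, Theorem 3.1 and Remark 2.1 give $\frac{c_k}k\chi^S\in SFP(G)$. This proves (1).

The graphs of Theorem 4.1 decompose into $k$ forests, so $\frac1k\mathbf 1$ belongs to their forest polytopes. This proves (2). Part (3) follows from Theorems 3.1 and 4.1 and Remark 2.1. ∎

### 4.3. Integrality gaps

The *integrality gap* of a relaxation is the infimum, over all graphs and all nonzero $w\ge0$, of $\mathrm{opt}(G,w)$ divided by the optimum of the relaxation.

Let $R(G)$ consist of the points of $FP(G)$ that satisfy every valid inequality for $SFP(G)$ whose support lies in a tree or in a cycle. These include the M-tree, cycle and matching-cycle inequalities of [1]. Define $R_t(G)$ in the same way, using all supports of treewidth at most $t$.

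**Corollary 4.3.** *The integrality gap of $R$ is exactly $1/2$. For $t\ge1$, the integrality gap of $R_t$ is at most $c_{t+1}$. In particular, that of $R_2$ is less than $0.53$.*

*Proof.* Theorem 4.2 with $k=1$ shows that the gap of $R$ is at least $1/2$.

Suppose that a subgraph splits into $k$ star forests. Averaging over them shows that $\frac1k\mathbf 1$ satisfies every valid inequality supported on that subgraph. Trees and cycles split into two star forests. Hence $\frac12\mathbf 1\in R(G)$ for the graphs of Theorem 4.1 with $k=2$, and the gap of $R$ is at most $c_2=1/2$.

A graph of treewidth at most $t$ splits into $t+1$ star forests [8]. To see this, extend it to a chordal graph with a proper $(t+1)$-coloring. Orient the edges along a perfect elimination order, so that each out-neighborhood is a clique, and give each arc the color of its head. Thus $\frac1{t+1}\mathbf 1\in R_t(G)$ for the graphs of Theorem 4.1 with $k=t+1$, and the bound follows. ∎

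The same graphs bound the gap of the facility location relaxation, which underlies the description for trees in [1] (see also [6]). It has nonnegative variables $y_v$ for the nodes and $z_{vu}$ for the ordered pairs of adjacent nodes, with constraints
$$z_{vu}\le y_u,\qquad y_v+\sum_uz_{vu}\le1,\qquad x_{uv}=z_{uv}+z_{vu}.$$

**Corollary 4.4.** *The integrality gap of this relaxation is at most $\frac89\,2^{-1/3}<0.7056$.*

*Proof.* Take a graph from Theorem 4.1 with $k=3$, oriented with out-degrees at most three. Put $y_v=\frac14$ at every node. Put $z_{vu}=\frac14$ on every arc, and $z_{vu}=0$ otherwise. This solution is feasible and has value $w(E)/4$. So the gap is at most $4c_3/3$. ∎

## 5. Conclusions

For every integer $k$, we have determined the exact factor lost in passing from a point of the forest polytope with coordinates at most $1/k$ to the star forest polytope. This gives the sharp fractional counterpart of the bound $2k$ on star arboricity. It also shows that the inequalities for trees and cycles do not improve the worst case of the spanning tree bound for the MWSFP.

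These results do not give a new approximation ratio for the MWSFP on arbitrary instances, and we do not know whether the bound of Corollary 4.4 is the exact gap of the facility location relaxation. It is also open whether Theorem 3.1 holds for multigraphs when $k\ge3$. Our proof uses the fact that a mixed node has at least $k+1$ distinct neighbors.
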